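# Hidden Convexity in Order-Based Structure Learning: A Dichotomy for Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-based Bayesian structure learning places a posterior on the orderings of $d$ variables. For a score-equivalent model, conditioning on a Markov equivalence class leaves the uniform distribution over the topological orders of its members. We show that one four-vertex graph, the diamond, governs the tractability of this distribution. If no undirected component of the essential graph contains an induced diamond, the orders correspond to equal-volume simplices that tile an explicit convex polytope. Order MCMC within the class then mixes in $O(d^5\log d)$ steps, and the probability of any edge evidence can be estimated to small relative error in randomized polynomial time. Erdős–Rényi DAGs with edge probability $o(1)$ satisfy this condition with high probability. Once diamonds are allowed, polynomial-time approximate sampling is impossible unless NP = RP, even at bounded degree and depth. Both the sampling algorithm and the hardness result extend to the unconditioned BGe posterior with polynomially many observations, for bounded-degree Gaussian networks under eigenvalue and strong faithfulness conditions. The algorithmic extension assumes a random causal order.

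## 1 Introduction

Observational data generally identify a causal directed acyclic graph (DAG) only up to Markov equivalence. Some uncertainty therefore survives any amount of data, and a Bayesian method must be able to represent and query it.

Many methods do so through variable orders. Order MCMC (Friedman & Koller, 2003), dynamic programming (Koivisto & Sood, 2004) and the OrderSPN circuits of Wang, Wicker & Kwiatkowska (2022) all target the *order-modular* posterior, which weights each DAG by its number of topological orders. This bias is usually accepted in exchange for easier computation.

Wang et al. ask for a compact representation of this posterior that supports useful queries, and leave open which representations besides their circuits might serve. The question is difficult even when the equivalence class is known. The orders of one DAG form a convex polytope, which allows them to be sampled efficiently. The orders of a class form a union of possibly exponentially many such polytopes. This union fails to be convex already for a path on three vertices.

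We show that the union can often be unfolded into a single convex body, and we identify the obstruction. Our contributions are:

- **An exact representation.** For every class whose undirected components have no induced diamond, we construct a polytope with $O(d^3)$ inequalities that represents the posterior given the class. It remains convex under arbitrary edge evidence (Theorem 1).
- **Polynomial-time inference.** For these classes we prove rapid mixing of order MCMC within the class and obtain relative-error algorithms for conditional queries, with no bound on degree or treewidth (Theorem 2).
- **A matching hardness result.** Diamonds alone make approximate sampling and counting NP-hard (Theorem 3). This completes a dichotomy over all hereditary families of undirected components.
- **Finite samples.** Under the conditions of Section 5, both sides transfer to the full posterior (Theorem 4). On the hard instances the unbiased posterior is nearly a product distribution, so the intractability is caused by the order-modular prior.

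## 2 Related Work

Order bias is discussed by Friedman & Koller (2003), Eaton & Murphy (2007) and Ellis & Wong (2008). Zhou & Chang (2023) prove rapid mixing for a sampler on equivalence classes, and point to the sizes of classes as an obstacle to analyzing order MCMC. Chang, Cai & Zhou (2024) study an order-based model without score equivalence. The large-sample hardness theorem of Chickering, Heckerman & Meek (2004) concerns finding a good class. In our hard instances the class is known.

The closest algorithmic results treat either one DAG or the unbiased distribution on a class. For one DAG, the order polytope (Stanley, 1986) yields rapid mixing (Karzanov & Khachiyan, 1991; Bubley & Dyer, 1999), although exact counting is #P-hard (Brightwell & Winkler, 1991). For a class, Wienöbst, Bannach & Liśkiewicz (2021) count and uniformly sample its DAGs in polynomial time. They use the independence of the undirected components, which order bias destroys. Orders of a single undirected tree can be counted by summing over roots (Shah & Zaman, 2011).

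Our mixing proof follows the geometric method of Karzanov and Khachiyan. The new ingredient is the convex body to which it is applied. For tree components, its internal inequalities have the form of those of a signed poset (Reiner, 1993). Exponential circuit lower bounds for linear orders were given by de Haan (2018).

## 3 Background

### 3.1 Bayesian Structure Learning

Let $V=\{1,\dots,d\}$, and write $G_v$ for the parents of $v$ in a DAG $G$. A *v-structure* is a triple $u\to c\leftarrow v$ with $u,v$ nonadjacent. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990).

Let $w(G)$ be the prior weight of $G$ times its marginal likelihood. We assume *score equivalence*, meaning that $w$ is constant on each class $\mathcal E$. This holds for the BGe and BDeu scores when every variable has the same prior depending only on its number of parents. The *unbiased* posterior is proportional to $w(G)$. The order-modular posterior is

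$$p(\sigma,G)\propto w(G)\,\mathbb 1[\sigma\text{ is a topological order of }G].$$

Let $\mathrm{Ord}(\mathcal E)$ be the set of topological orders of members of $\mathcal E$. All members share a skeleton, so each such order determines its DAG. Hence, at every sample size,

$$p(\mathcal E)\propto w(\mathcal E)\,|\mathrm{Ord}(\mathcal E)|,\qquad p(\sigma\mid\mathcal E)=\frac{1}{|\mathrm{Ord}(\mathcal E)|}\quad\text{for }\sigma\in\mathrm{Ord}(\mathcal E).$$

Thus $|\mathrm{Ord}(\mathcal E)|$ determines the prior weight of a class. When the data identify the class, the second distribution is the limit of the entire posterior.

### 3.2 Essential Graphs

The *essential graph* of $\mathcal E$ directs the edges on which all members agree and leaves the others undirected. Its undirected connected components are called *chain components*. We use three facts from Andersson, Madigan & Perlman (1997):

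- Each chain component $U$ induces an undirected chordal graph, and the components can be ordered so that all directed edges point forward.
- All vertices of $U$ have the same set $\mathrm{pa}(U)$ of parents outside $U$.
- The members of $\mathcal E$ arise by independently orienting each component acyclically and without v-structures.

A *block* is a maximal 2-connected subgraph or a bridge of a chain component. A *diamond* is $K_4$ minus an edge, and its two nonadjacent vertices are its *tips*. We call $\mathcal E$ *diamond-free* if no chain component contains an induced diamond. For chordal graphs this is equivalent to every block being complete (Bandelt & Mulder, 1986). The directed part of the essential graph is unrestricted.

*Edge evidence* requires some arcs and forbids others. Within a class, it is either contradictory or equivalent to a set $F$ of orientations of undirected edges. We write $\mathrm{Ord}(\mathcal E,F)$ for the orders that respect $F$. We say that $F$ *resolves* $\mathcal E$ if it orients every edge of every non-complete block. A diamond-free class is resolved by every $F$, including $F=\emptyset$.

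## 4 Convex Representations for Bayesian Structure Learning

A simple count shows why we look beyond OrderSPNs. All proofs are in the appendix.

**Proposition 1.** *If $\mathcal E$ has $n\ge1$ isolated vertices, the support of an OrderSPN with $M$ nodes contains at most a fraction $M/\binom{n}{\lfloor n/2\rfloor}$ of $\mathrm{Ord}(\mathcal E)$.*

Erdős–Rényi graphs of constant mean degree have $n=\Theta(d)$ with high probability. On such graphs, covering the posterior over orders takes exponential size.

We instead give each variable a position $x_v\in[0,1]$. An order corresponds to the simplex

$$\Delta_\sigma=\{x:0\le x_{\sigma(1)}\le\dots\le x_{\sigma(d)}\le1\},$$

which has volume $1/d!$. For the class $a-b-c$, an order is allowed unless $b$ comes last. The points $(0,0.6,1)$ and $(1,0.6,0)$ are allowed, but their midpoint is not. Convexity requires different coordinates.

### 4.1 Block Decomposition

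Fix a chain component $U$ and a root $r\in U$. The *gate* of a block is its vertex closest to $r$. Every path from $r$ to the block passes through the gate. Every vertex other than $r$ is a non-gate member of exactly one block.

**Proposition 2.** *An order of $U$ beginning with $r$ creates no v-structure in $U$ if and only if every gate comes first in its block and no block contains a v-structure.*

The second condition is automatic for complete blocks. The first is linear once $r$ is fixed, so the task is to handle all roots at once.

### 4.2 Class Polytopes

We give each block its own coordinates. Its gate is placed at zero, and its other vertices are placed at their heights above the root of the *whole component*. The root and gates can then be read off from the coordinates.

**Definition 1.** Take a variable $m_U\in\mathbb R$ for each chain component. For each block $B$, take a vector $z^B\in\mathbb R^B$ modulo addition of a constant, represented by setting one fixed coordinate to zero. Since $\sum_{B\subseteq U}(|B|-1)=|U|-1$, there are $d$ coordinates in total. Define

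$$h_{B,v}=\max_{u\in B\setminus\{v\}}\big(z^B_v-z^B_u\big),\qquad \Phi_v=m_U+\max\Big(0,\ \max_{B\ni v}h_{B,v}\Big)\quad(v\in U),$$

with $\Phi_v=m_U$ if $U=\{v\}$. The *class polytope* $P(\mathcal E,F)$ is given by

$$h_{B,v}+h_{B',v}\le0\quad\text{for distinct blocks }B,B'\ni v,\tag{1}$$

$$\Phi_u\le m_U\quad\text{for }u\in\mathrm{pa}(U),\tag{2}$$

$$m_U\ge0,\quad\Phi_v\le1\quad\text{for all }U,v,\tag{3}$$

$$z^B_u\le z^B_v\quad\text{for }u\to v\in F\text{ with }u,v\in B.\tag{4}$$

Both $h_{B,v}$ and $\Phi_v$ are maxima of linear functions. The constraints therefore expand into $O(d^3)$ linear inequalities with bounded integer coefficients.

**Theorem 1 (Convexity).** *Suppose that $F$ resolves $\mathcal E$ and that $\Omega=\mathrm{Ord}(\mathcal E,F)$ is nonempty. Then $P(\mathcal E,F)$ is a union of simplices $P_\sigma$, $\sigma\in\Omega$, with disjoint interiors. The map $\Phi$ sends $P_\sigma$ linearly onto $\Delta_\sigma$ with determinant $\pm1$. In particular,*

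$$|\mathrm{Ord}(\mathcal E,F)|=d!\,\operatorname{vol}P(\mathcal E,F).$$

If the class has one member, this is Stanley's order polytope. For $a-b-c$, put $s=z^{ab}_b-z^{ab}_a$ and $t=z^{bc}_c-z^{bc}_b$. The polytope is the tetrahedron

$$m\ge0,\qquad -(1-m)\le s\le t\le1-m.$$

The root is $a$ when $s>0$, it is $c$ when $t<0$, and it is $b$ when $s<0<t$. The volume is $4/6$, matching the four allowed orders.

### 4.3 Tractable Queries

By *order MCMC on $\Omega$* we mean the following Metropolis chain. With probability $1/2$ it stays put. Otherwise it picks two consecutive positions uniformly and swaps them if the result lies in $\Omega$.

**Theorem 2 (Inference).** *Under the assumptions of Theorem 1:*

1. *From every start in $\Omega$, order MCMC is within total variation distance $\varepsilon$ of uniform after $\lceil512\,d^4\log(d!/\varepsilon)\rceil$ steps. A start can be found in polynomial time.*
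2. *A randomized algorithm estimates $|\Omega|$ within a factor $1\pm\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$.*

*For arbitrary $\mathcal E$ and $F$, approximate sampling and counting take time $2^b\,\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$, where $b$ is the number of edges in non-complete blocks.*

The probability of edge evidence given a class is a ratio of two counts. The guarantee therefore holds even for exponentially unlikely evidence, which a stored sample would miss.

| Query | Error | Cost |
|---|---|---|
| Sampling, with or without evidence | total variation $\varepsilon$ | $O(d^4\log(d!/\varepsilon))$ steps |
| Marginal or conditional probability of edge evidence | relative $\varepsilon$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| Number of orders of the class | relative $\varepsilon$ | $\mathrm{poly}(d,1/\varepsilon)$ |

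*Table 1. Randomized inference given a diamond-free class.*

Diamond-free classes are typical, even when the skeleton contains many diamonds.

**Proposition 3.** *Fix an order and include each forward arc independently with probability $\theta<1$. The class of the resulting DAG is diamond-free with probability at least $1-6\theta/(1-\theta)^3$.*

### 4.4 Intractable Queries

**Theorem 3 (Hardness).** *There are constants $k$ and $c>0$ with the following property. Consider classes whose chain components are diamonds or single vertices, and whose DAGs have degree at most $k$ and no directed path with more than five arcs.*

1. *Unless NP = RP, no randomized polynomial-time algorithm samples $p(\sigma\mid\mathcal E)$ or $p(G\mid\mathcal E)$ within total variation $1/2$ for all such classes, or approximates $|\mathrm{Ord}(\mathcal E)|$ within a factor $e^{cd}$.*
2. *For infinitely many such classes, order MCMC on $\mathrm{Ord}(\mathcal E)$ has mixing time at least $e^{cd}$.*

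A diamond avoids v-structures exactly when one of its tips comes last. If each tip has a child outside the diamond, this favors placing one child early and the other late. Many such preferences together encode a maximum cut problem.

**Corollary 1 (Dichotomy).** *Let $\mathcal H$ be a family of connected chordal graphs closed under connected induced subgraphs. Consider the classes whose chain components lie in $\mathcal H$. If the diamond is not in $\mathcal H$, their orders can be approximately sampled and counted in randomized polynomial time. Otherwise neither task is possible unless NP = RP.*

## 5 Structure Learning with Class Polytopes

We now remove the conditioning on $\mathcal E$. Fix constants $k$ and $a\ge3$, and let $d$ be sufficiently large. We make three assumptions.

- **(A1)** The data are $N$ independent draws from $\mathcal N(0,\Sigma)$, which is Markov to a DAG $G^*$ of degree at most $k$. The eigenvalues of $\Sigma$ lie in $[1/(a\log d),\,d^a]$.
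- **(A2)** For $S\subseteq V\setminus\{u,v\}$ with $|S|\le k$, the partial correlation satisfies $|\rho(u,v\mid S)|\ge\tau$ whenever $u,v$ are adjacent or joined by an open induced path $u-c-v$. Here $0<\tau\le1$. *Open* means $c\in S$ if the path is a v-structure, and $c\notin S$ otherwise.
- **(A3)** The prior is $\prod_v\varrho(|G_v|)$, where $\varrho(j)=0$ for $j>k$ and $|\log\varrho(j)+\lambda j|\le a\log d$ for $j\le k$, for some $\lambda\ge0$. The likelihood is BGe with prior mean zero, $\alpha_\mu=1$, $\alpha_w=d+2$ and prior matrix $I/2$.

Assumption (A2) is a form of restricted strong faithfulness (Uhler et al., 2013). Put $\lambda_N=\lambda+\frac12\log N$. For a sufficiently large $C_0=C_0(k,a)$, we require

$$\lambda_N\ge C_0\log d,\qquad N\tau^2\ge C_0\lambda_N.\tag{5}$$

With $\lambda=C_0\log d$, a sample of size $O(\tau^{-2}\log(d/\tau))$ suffices. The uniform prior and the fair prior $\varrho(j)=1/\binom{d-1}{j}$, truncated at $k$, satisfy (A3) with $\lambda=0$. For these, $N=\mathrm{poly}(d,1/\tau)$ suffices.

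A score advantage alone does not give concentration, because a wrong class may have far more orders. A v-structure followed by a directed path has two orders, while joining its two sources gives a class with at least $2^{d-3}$. We therefore need one more condition.

Let $\mathcal E^*$ be the class of $G^*$, and let $G^\sigma$ be its skeleton oriented by $\sigma$. For $Y\subseteq V$, let $\mathrm{Ord}_Y$ be the set of orders of $V$ for which $G^\sigma-Y$ is Markov equivalent to $G^*-Y$. Call $G^*$ *balanced* if

$$|\mathrm{Ord}_Y|\le d^{a|Y|}\,|\mathrm{Ord}(\mathcal E^*)|\quad\text{for all }Y.$$

**Proposition 4.** *Assume (A1)–(A3) and (5), and let $G^*$ be balanced. With probability $1-O(d^{-2})$ over the data, $p(\mathcal E^*)\ge1-d^{-2}$, and a polynomial-time algorithm given $k$ and $\tau$ recovers $\mathcal E^*$.*

**Theorem 4 (Finite samples).** *Assume (A3) and (5).*

1. *Take any skeleton of degree at most $k$ with no induced diamond, and orient it by a uniformly random order. Then take any $\Sigma$ satisfying (A1) and (A2). With probability $1-O(d^{-2})$ over the order and data, an algorithm running in time $\mathrm{poly}(d,N)$ samples the full posterior $p(\sigma,G)$ within total variation $1/d$.*
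2. *For suitable constants $k,a,\tau$, there is a family of networks satisfying (A1) and (A2) with the following properties, for any polynomially bounded and efficiently computable $N=N(d)$ satisfying (5). With probability $1-O(d^{-2})$, the unbiased posterior is within total variation $d^{-2}$ of a product of independent diamond orientations. Unless NP = RP, no polynomial-time algorithm samples the order-modular posterior within total variation $1/2$, with probability at least $1/2$ over the data, on every network in the family.*

## 6 Conclusion

The orders of a diamond-free Markov equivalence class form a convex body in suitable coordinates. This gives an exact representation with full coverage, efficient conditional queries, and rapid mixing of order MCMC within the class. With diamonds, order bias can turn a product distribution into an NP-hard sampling problem.

Our finite-sample results concern posteriors that concentrate on one class, and our mixing bound concerns a chain confined to a class. It remains open when order MCMC reaches the true class quickly from an arbitrary order. It would also be useful to combine circuits that describe uncertainty between classes with polytopes that describe the orders within them.

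# Appendix

## A Proofs of Representation Results

### A.1 Proof of Proposition 1

In every order supported by an OrderSPN, the predecessors of a variable $i$ form the set $S_1$ in the label $(S_1,\{i\})$ of some leaf. The set of the first $\lfloor n/2\rfloor$ isolated vertices therefore takes at most $M$ values on the support. Under the uniform distribution on $\mathrm{Ord}(\mathcal E)$, symmetry makes this set uniform over $\binom n{\lfloor n/2\rfloor}$ possibilities. ∎

### A.2 Proof of Proposition 2

Suppose there is no v-structure. A shortest path from $r$ is induced, and its first edge points away from $r$. All its edges must then point away from $r$. A shortest path to a vertex of a block passes through the gate, so the gate comes first.

Conversely, suppose every gate comes first. All earlier neighbors of $v\ne r$ then lie in the unique block in which $v$ is not the gate. Any v-structure at $v$ would lie in that block. ∎

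### A.3 Proof of Theorem 1

Write $P=P(\mathcal E,F)$.

**From orders to the polytope.** Fix $\sigma\in\Omega$, and root each component $U$ at its first vertex $r$. Define a linear map $\Psi_\sigma$ by

$$m_U=x_r,\qquad z^B_v-z^B_g=x_v-x_r\quad(v\in B\setminus\{g\}),\tag{6}$$

where $g$ is the gate of $B$. Each $v\neq r$ occurs as a non-gate exactly once. So $\Psi_\sigma$ is invertible, and both it and its inverse have integer matrices. Its determinant is $\pm1$.

Let $x$ be interior to $\Delta_\sigma$. At $\Psi_\sigma(x)$ we have

$$h_{B,v}=x_v-x_r>0\quad(v\ne g),\qquad h_{B,g}=x_r-\min_{u\in B\setminus\{g\}}x_u<0.\tag{7}$$

It follows that $\Phi(\Psi_\sigma(x))=x$. We now check the constraints.

If $v$ is the gate of both $B$ and $B'$, both terms in (1) are negative. Otherwise, say $v$ is a non-gate of $B$ and hence the gate of $B'$. Then

$$h_{B,v}+h_{B',v}=x_v-\min_{u\in B'\setminus\{v\}}x_u,\tag{8}$$

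which is negative by Proposition 2. Constraint (2) holds because every vertex of $\mathrm{pa}(U)$ precedes all of $U$, and (3) is immediate. Finally, $z^B$ and $x$ order $B$ in the same way, which gives (4).

Thus $P_\sigma:=\Psi_\sigma(\Delta_\sigma)$ lies in $P$. By continuity, $\Phi$ inverts $\Psi_\sigma$ on all of $P_\sigma$. These simplices have disjoint interiors because their images under $\Phi$ do.

**From the polytope to orders.** Take a point of $P$ at which every $z^B$ has distinct coordinates, and let $x$ be its image under $\Phi$. In each block, $h_{B,v}$ is negative at the minimizer of $z^B$ and positive at all other vertices.

Within a component $U$ there are thus exactly $\sum_B(|B|-1)=|U|-1$ pairs $(B,v)$ with $h_{B,v}>0$. By (1), each vertex occurs in at most one of them. Exactly one vertex $r$ occurs in none.

Root $U$ at $r$. This vertex minimizes $z^B$ in every block containing it. Any other vertex of such a block has positive $h$ there, so by (1) it is the minimizer in all its other blocks. Continuing outward through the tree of blocks shows that every block's minimizer is its gate.

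The definition of $\Phi$ now gives (6), and hence (7) and (8). For each of the finitely many choices of roots, (6) is an invertible linear relation. After discarding a null set, we may therefore assume that $x$ has distinct coordinates. Let $\sigma$ be their order.

By (7), $r$ comes first in $U$. By (1) and (8), every other gate comes first in its block. So $x$ and $z^B$ order each block identically, and (4) shows that $\sigma$ respects $F$.

Complete blocks contain no v-structure. The other blocks are fully oriented by $F$, and contain none because $\Omega\neq\emptyset$. By Proposition 2, $U$ contains no v-structure. Since $m_U=\min_{v\in U}x_v$, constraint (2) shows that all directed edges are respected. Hence $\sigma\in\Omega$, and by (3) and (6) our point lies in $P_\sigma$.

The closed set $\bigcup_\sigma P_\sigma$ thus contains almost every point of the full-dimensional convex set $P$. It therefore equals $P$. ∎

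## B Proofs for Tractable Queries

### B.1 Proof of Theorem 2

We use three known results.

- **Isoperimetry** (Dyer & Frieze, 1991). Let a convex body have diameter at most $D$ in some norm. Partition it into measurable sets $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $t$. Then $\operatorname{vol}S_3\ge(t/D)\min(\operatorname{vol}S_1,\operatorname{vol}S_2)$.
- **Conductance** (Sinclair & Jerrum, 1989). A lazy reversible chain with uniform stationary law on $\Omega$ and conductance at least $\kappa$ is $\varepsilon$-close to uniform after $2\kappa^{-2}\log(|\Omega|/\varepsilon)$ steps.
- **Volume** (Dyer, Frieze & Kannan, 1991). The volume of a bounded, full-dimensional polytope given by rational inequalities has a fully polynomial randomized approximation scheme.

**Mixing.** Use the norm

$$\|(m,z)\|=\max\Big(\max_U|m_U|,\ \max_B\max_{u,v\in B}|z^B_u-z^B_v|\Big).$$

By (3), every point of $P$ has norm at most 1, so the diameter is at most 2. The definition of $\Phi$ gives $\|\Phi(y)-\Phi(y')\|_\infty\le2\|y-y'\|$.

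Let $A\subset\Omega$ with $0<|A|\le|\Omega|/2$. Let $e(A)$ count the pairs $\sigma\in A$, $\sigma'\in\Omega\setminus A$ that differ by one adjacent swap. Put $S_1=\bigcup_{\sigma\in A}P_\sigma$. Let $S_3$ consist of the other points of $P$ at distance less than $t$ from $S_1$, and let $S_2$ be the rest.

Take $y\in S_3\cap P_{\sigma'}$ and put $x=\Phi(y)$. Then $\sigma'\notin A$, and $x$ is within $2t$ of $\Delta_\sigma$ for some $\sigma\in A$. Coordinates of $x$ that differ by more than $4t$ are ordered alike by $\sigma$ and $\sigma'$. So some gap between consecutive coordinates of $x$ is at most $4t$. If there is exactly one such gap, swapping across it turns $\sigma'$ into $\sigma$.

A specified gap is at most $4t$ on a fraction $1-(1-4t)^d\le4td$ of a simplex. For fixed $d$, the points with two small gaps have volume $O(t^2)$. Since $\Phi$ preserves volume,

$$\operatorname{vol}S_3\le\frac{4td\,e(A)}{d!}+O(t^2).$$

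Apply isoperimetry, divide by $t$ and let $t\to0$. This gives $e(A)\ge|A|/(8d)$. Each allowed swap has probability at least $1/(2d)$, so the conductance is at least $1/(16d^2)$. The mixing bound follows.

**Finding a start.** First check that $F$ creates no v-structure in a non-complete block. Then, in each component, try every root. Add to $F$ the precedence constraints from each gate to the rest of its block, and test for acyclicity. By Proposition 2, $\Omega$ is nonempty exactly when the first check passes and every component has a successful root. Topologically sorting each component and concatenating them in forward order gives a start.

**Counting.** Apply the volume algorithm to Theorem 1.

**Arbitrary classes.** Enumerate the at most $2^b$ ways of extending $F$ to all edges of non-complete blocks, and discard the infeasible ones. The others partition $\mathrm{Ord}(\mathcal E,F)$. Estimate the size of each part with failure probability $\delta2^{-b}$, and add the estimates to count. To sample, choose a part in proportion to its estimate and run the chain there. ∎

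### B.2 Proof of Proposition 3

Number the vertices in causal order. Suppose a chain component contains an induced diamond whose last vertex is $n$. Let $u$ be the first neighbor of $n$ in that diamond. The edge $u\to n$ is undirected in the essential graph, so it belongs to no v-structure. Hence none of the $n-4$ earlier vertices outside the diamond is adjacent to $n$ but not to $u$.

There are six diamonds on four labeled vertices. By independence and a union bound, the probability that such a diamond exists is at most

$$\sum_{n\ge4}6\binom{n-1}3\theta^5(1-\theta)\big(1-\theta(1-\theta)\big)^{n-4}=\frac{6\theta}{(1-\theta)^3}.\qquad∎$$

## C Proof of the Hardness Result

We reduce from maximum cut. There is a constant $\eta_0>0$ such that approximating the maximum cut of an $n$-vertex cubic graph within $\eta_0n$ is NP-hard (Berman & Karpinski, 1999).

### C.1 Construction

Let $H$ be a cubic graph on $n$ vertices, and let $J,K\ge2$ be constants chosen below. We build a DAG $G_H$. For each vertex $i$ of $H$, create two *controls* $i^+$ and $i^-$.

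A *link* between controls $u$ and $v$ is a new diamond, oriented acyclically without a v-structure, with an arc from one tip to $u$ and an arc from the other tip to $v$. Add:

- $K$ links between $i^+$ and $i^-$ for each $i$;
- $J$ links between $i^+$ and $j^+$, and $J$ links between $i^-$ and $j^-$, for each edge $ij$ of $H$;
- $6K$ new leaf children for each control.

Then $d=\Theta(n)$, the degree is at most $7K+3J$, and directed paths have at most five arcs.

Every arc into a control belongs to a v-structure. Reversing an arc to a leaf would create one. The diamonds can be reoriented freely, subject to having no cycle or v-structure. So the chain components of the class $\mathcal E_H$ are the diamonds and single vertices.

Condition on the positions of the controls. A diamond is valid exactly when its two non-tips precede its later tip. A link whose controls are at $s\le t$ therefore contributes volume

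$$L(s,t)=\int_0^s\!\!\int_0^t\max(x,y)^2\,dy\,dx=\frac{2st^3+s^4}{6}.$$

Extend $L$ symmetrically. A leaf of a control at $s$ contributes $1-s$. Writing $y_i=(x_{i^+},x_{i^-})$, the total volume given the controls is

$$\prod_i\varphi(y_i)^K\prod_{ij\in E(H)}\psi(y_i,y_j)^J,\tag{9}$$

where

$$\varphi(s,t)=L(s,t)(1-s)^6(1-t)^6,\qquad\psi\big((s,t),(s',t')\big)=L(s,s')L(t,t').$$

### C.2 Two Preferred Positions

**Lemma 1.** *The function $\varphi$ has exactly two maximizers on $[0,1]^2$. They are $y^+=(\alpha,\beta)$ and $y^-=(\beta,\alpha)$ for some $0<\alpha<\beta<1$.*

*Proof.* The function vanishes on the boundary. On the diagonal it is largest at $s=t=1/4$, and

$$6\varphi(\tfrac14,\tfrac14)=\frac{3^{13}}{4^{16}}<3.8\cdot10^{-4}<\frac{17}{1296}\Big(\frac59\Big)^6=6\varphi(\tfrac16,\tfrac13).$$

So every maximizer is an interior point off the diagonal. For $s<t$, put $r=s/t$. Setting both partial derivatives to zero gives

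$$s=\frac{1+2r^3}{7+5r^3},\qquad t=\frac1{3+r^3}.$$

Substituting into $s=rt$ yields

$$(r-1)(2r^5+2r^4-3r^3+4r^2+4r-3)=0.$$

The second factor has derivative $10r^4+8r^3-9r^2+8r+4$, which is positive on $[0,1]$. So there is at most one critical point with $s<t$. Symmetry completes the proof. ∎

Put $\psi_0=\psi(y^+,y^+)=\psi(y^-,y^-)=\alpha^4\beta^4/4$. By the strict AM–GM inequality,

$$L(\alpha,\beta)=\frac{\alpha\beta^3+\alpha\beta^3+\alpha^4}{6}>\frac{\alpha^2\beta^2}{2}.$$

Hence $\psi(y^+,y^-)=L(\alpha,\beta)^2=\psi_0e^\gamma$ for an absolute constant $\gamma>0$.

An order defines a cut $\xi\in\{+,-\}^n$ of $H$, where $\xi_i=+$ if $i^+$ precedes $i^-$. Let $Z(\xi)$ be the number of orders in $\mathrm{Ord}(\mathcal E_H)$ with this cut, divided by $d!$.

**Lemma 2.** *For every $J$ there are constants $K$ and $c_0$ such that, for all $H$ and $\xi$,*

$$\big|\log Z(\xi)-c_0n-J\gamma\operatorname{cut}(\xi)\big|\le n.$$

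*Proof.* Let $I_K=\int_{s<t}\varphi^K$. By (9),

$$Z(\xi)=I_K^n\ \mathbb E\prod_{ij}\psi(y_i,y_j)^J,$$

where the $y_i$ are independent, with density proportional to $\varphi^K$ on the triangle selected by $\xi_i$.

Choose mirror-image neighborhoods of $y^+$ and $y^-$ so that $J\log\psi$ is within $1/3$ of its value at the centers whenever both arguments lie in these neighborhoods. Let $\delta$ be the probability that $y_i$ falls outside its neighborhood. By Lemma 1 and continuity, $\delta\to0$ as $K\to\infty$. Choose $K$ with $\delta\le\psi_0^{3J}/4$.

Let $Q=\psi_0^{3Jn/2}e^{J\gamma\operatorname{cut}(\xi)}$ be the value of the product at the centers. There are $3n/2$ edges, so the expectation is at least $(1-\delta)^ne^{-n/2}Q\ge e^{-n}Q$.

For the upper bound, note that $\psi\le1$ everywhere and $\psi\ge\psi_0$ at the centers. Each $y_i$ outside its neighborhood thus contributes an extra factor of at most $\psi_0^{-3J}$. The expectation is at most $(1+\delta\psi_0^{-3J})^ne^{n/2}Q\le e^nQ$. Take $c_0=\log I_K+\frac32J\log\psi_0$. ∎

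### C.3 Proof of Theorem 3 and Corollary 1

Fix a family of bipartite cubic expanders, in which every set $S$ of at most half the vertices has at least $\zeta|S|$ outgoing edges for a constant $\zeta>0$ (for example, Marcus, Spielman & Srivastava, 2015). Put $\eta=\frac12\min(\eta_0,\zeta)$, and choose $J$ with $J\gamma\eta\ge4$. By Lemma 2, a uniform order of $\mathcal E_H$ satisfies

$$\Pr\big[\operatorname{cut}(\xi)\le\operatorname{maxcut}(H)-\eta n\big]\le2^ne^{2n-J\gamma\eta n}\le e^{-n}.\tag{10}$$

**Sampling.** An order sampler with total variation error $1/2$ finds a cut within $\eta n$ of optimal with probability at least $1/2-e^{-n}$. Repeating it gives NP ⊆ BPP, and hence NP = RP. A DAG sampler also suffices, because a nearly uniform topological order of its output can be drawn in polynomial time (Karzanov & Khachiyan, 1991).

**Counting.** Summing Lemma 2 over $\xi$ gives

$$\big|\log(|\mathrm{Ord}(\mathcal E_H)|/d!)-c_0n-J\gamma\operatorname{maxcut}(H)\big|\le2n.$$

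An approximation within a factor $e^n$ determines the maximum cut within $\eta n$. Fixed rational approximations of $c_0$ and $\gamma$ suffice for this.

**Mixing.** Take $H$ from the expander family. Let $D$ be the number of vertices at which $\xi$ differs from a fixed bipartition of $H$. One swap changes $D$ by at most one. If $D=n/2$, at least $\zeta n/2$ edges are uncut, so this event has probability at most $e^{-n}$ by (10).

Exchanging every $i^+$ with $i^-$ preserves (9), so the events $D<n/2$ and $D>n/2$ are equally likely. The conductance is therefore $O(e^{-n})$, and the mixing time is at least a constant times $e^n$. Since $d=\Theta(n)$, Theorem 3 follows.

For Corollary 1, a hereditary family without the diamond contains only diamond-free graphs, so Theorem 2 applies. A hereditary family with the diamond also contains the single vertex, so Theorem 3 applies. ∎

## D Finite-Sample Results

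In this appendix, $C$, $c$ and implied constants depend only on $k$ and $a$. They do not grow with $C_0$, which is chosen last.

### D.1 Comparing Scores

The *features* of a DAG are its adjacent pairs and its v-structures. Let $s(G)$ be the number of features belonging to exactly one of $G$ and $G^*$, and let $Y(G)$ be the set of their vertices. Then $|Y(G)|\le3s(G)$, and at most $d^{3s}$ classes have $s(G)=s$.

Let $n_-$ and $n_+$ count the missing and extra skeleton edges of $G$. Let $n_0$ count the *wrong triples*: paths on three vertices that are induced in both skeletons and are v-structures in exactly one DAG. If $G$ has indegree at most $k+1$, then

$$n_-+n_++n_0\le s(G)\le C(n_-+n_+)+n_0.\tag{11}$$

Indeed, any other differing v-structure either uses a missing or extra edge, or has one joining its endpoints. Each such edge accounts for $O(k)$ v-structures.

For a function $f$ on subsets of $V$, write $f[G]=\sum_v\big(f(G_v\cup\{v\})-f(G_v)\big)$. The next lemma uses the characteristic imsets of Hemmecke, Lindner & Studený (2012).

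**Lemma 3.** *If $G$ has indegree at most $k+1$, then*

$$|f[G]-f[G^*]|\le C\,s(G)\max_{|T|\le k+2}|f(T)|.$$

*Proof.* By Möbius inversion, write $f(S)=\sum_{T\subseteq S}g(T)$. Then $f[G]=\sum_T\chi_G(T)g(T)$, where $\chi_G(T)$ indicates that some vertex of $T$ has all the others as parents.

If $G$ and $G^*$ have the same features inside $T$, then $\chi_G(T)=\chi_{G^*}(T)$. To see this, let $v$ witness $\chi_G(T)=1$, and let $u$ be a sink of $G^*[T]$. If $u$ had a non-neighbor $u'\in T$, then $u\to v\leftarrow u'$ would be a v-structure of both graphs, contradicting the choice of $u$. So $u$ witnesses $\chi_{G^*}(T)=1$. The converse is symmetric.

Thus only sets meeting $Y(G)$ contribute to the difference. The witness of such a set lies in $Y(G)$ or is a $G^*$-neighbor of it, because both ends of an extra edge lie in $Y(G)$. There are $O(s(G))$ such sets. Each has size at most $k+2$, and its value $g(T)$ is a signed sum of at most $2^{k+2}$ values of $f$. ∎

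**Lemma 4.** *Under (A1)–(A3) and (5), the following hold with probability $1-O(d^{-2})$. All sample partial correlations given at most $k$ variables have error less than $\tau/2$. Every DAG $G$ of indegree at most $k$ satisfies*

$$w(G)\le e^{-c\lambda_Ns(G)}\,w(G^*).$$

*Proof.* Let $\bar X$ and $\hat\Sigma$ be the sample mean and second-moment matrix. Gaussian concentration and a union bound give, with probability $1-O(d^{-2})$,

$$\big\|\Sigma_T^{-1/2}\hat\Sigma_T\Sigma_T^{-1/2}-I\big\|+\big\|\Sigma_T^{-1/2}\bar X_T\big\|\le C\sqrt{\log d/N}\quad\text{for all }|T|\le k+2.\tag{12}$$

Relative spectral bounds pass to Schur complements. Together with (5), this gives the claim about partial correlations.

*Sampling noise.* Let $\ell(T)$ be the true log-likelihood of the columns $T$, and let $\hat\ell(T)$ be their maximized zero-mean Gaussian log-likelihood. If $E$ is the matrix in the first norm of (12), then

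$$\hat\ell(T)-\ell(T)=\tfrac N2\big(\operatorname{tr}E-\log\det(I+E)\big)=O(\log d).$$

For each DAG $G$, the function $e^{\ell[G]}$ is a probability density for the data, and it depends only on the class of $G$. The true density is $e^{\ell[G^*]}$. By Markov's inequality, $\ell[G]-\ell[G^*]>6s(G)\log d$ has probability at most $d^{-6s(G)}$. A union bound over classes with $s\ge1$, followed by Lemma 3, gives

$$\hat\ell[G]-\hat\ell[G^*]\le Cs(G)\log d\tag{13}$$

for all $G$ of indegree at most $k+1$, with failure probability $O(d^{-3})$.

*The BGe score.* The log marginal likelihood is $f[G]$, where, for $j=|T|\le k+1$,

$$f(T)=\log\Gamma_j\Big(\frac{N+2+j}2\Big)-\frac{N+2+j}2\log\det R_T+(\text{a term linear in }j)+O(1),$$

and $R=\frac12I+N\hat\Sigma-\frac{N^2}{N+1}\bar X\bar X^\top$ (Kuipers, Moffa & Heckerman, 2014). By (A1) and (12),

$$\log\det R_T=j\log N+\log\det\hat\Sigma_T+O(\log d/N),\qquad\log\det\hat\Sigma_T=O(\log d).$$

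Stirling's formula now gives $f(T)=\hat\ell(T)-\frac14j(j-1)\log N+O(\log d)$, up to a term linear in $j$. Linear terms contribute equally to every DAG. The log prior is $-\lambda|G|+f'[G]$, where $|G|$ counts edges and $f'(T)=\sum_{i<|T|}(\log\varrho(i)+\lambda i)=O(\log d)$. By Lemma 3,

$$\log\frac{w(G)}{w(G^*)}\le\hat\ell[G]-\hat\ell[G^*]+\lambda_N(n_--n_+)+Cs(G)\log d.\tag{14}$$

*Missing edges and wrong triples.* Fix a topological order of $G$. For a missing edge or wrong triple, let $u$ be its earlier endpoint and $v$ its later one. Then $u\notin G_v$.

In a wrong triple, the middle vertex belongs to $G_v$ exactly when the triple is not a v-structure of $G$, that is, exactly when it is one of $G^*$. So the triple is open given $G_v$. In both cases, (A2) gives $|\rho(u,v\mid G_v)|\ge\tau$.

Each $v$ arises $O(1)$ times, because $G^*$ has bounded degree. Choose one $u$ for each such $v$, and add these arcs to obtain a DAG $G^+$ of indegree at most $k+1$. Each added arc increases $\hat\ell$ by $-\frac N2\log(1-\hat\rho^2)\ge N\tau^2/8$.

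Passing to $G^+$ adds at most $n_0$ extra edges, and any new wrong triple uses a restored edge. So $s(G^+)\le Cs(G)$ by (11). Applying (13) to $G^+$ gives

$$\hat\ell[G]-\hat\ell[G^*]\le-cN\tau^2(n_-+n_0)+Cs(G)\log d.$$

Substitute this into (14). For large $C_0$, conditions (5) and (11) bound the result by

$$-\lambda_N(n_-+n_++n_0)+Cs(G)\log d\le-c\lambda_Ns(G).\qquad∎$$

### D.2 Proof of Proposition 4

If $G\in\mathcal E$, then $\mathrm{Ord}(\mathcal E)\subseteq\mathrm{Ord}_{Y(G)}$. Balance and Lemma 4 give

$$\sum_{\mathcal E\ne\mathcal E^*}\frac{p(\mathcal E)}{p(\mathcal E^*)}\le\sum_{s\ge1}d^{3s}\,d^{3as}\,e^{-c\lambda_Ns}\le d^{-2}.$$

To recover $\mathcal E^*$, use the usual independence tests (Spirtes, Glymour & Scheines, 2000). Declare $u,v$ nonadjacent if some $S$ with $|S|\le k$ has $|\hat\rho(u,v\mid S)|<\tau/2$. By (A2), no adjacent pair passes this test. Every nonadjacent pair passes it with $S$ equal to the parents of the later vertex. By (A2) again, an induced path $u-c-v$ is a v-structure exactly when the separating set found omits $c$. ∎

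### D.3 Proof of Theorem 4

**Part 1.** We show that a random order gives a balanced DAG. Fix $Y$. The ratio $|\mathrm{Ord}(\mathcal E^*)|/|\mathrm{Ord}_Y|$ is the conditional probability of the realized class of $G^*$, given the class of $G^*-Y$.

At most $2k^2|Y|$ induced three-vertex paths meet $Y$. The conditional distribution therefore has at most $2^{2k^2|Y|}$ outcomes. The expected reciprocal probability of a random outcome equals the size of the support, so

$$\mathbb E\,\frac{|\mathrm{Ord}_Y|}{|\mathrm{Ord}(\mathcal E^*)|}\le2^{2k^2|Y|}.$$

By Markov's inequality and a union bound, balance fails with probability at most $\sum_{j\ge1}d^j\,2^{2k^2j}d^{-3j}=O(d^{-2})$.

Now recover $\mathcal E^*$ by Proposition 4. It is diamond-free, so Theorem 2 applies with $\varepsilon=d^{-2}$. Output the sampled order and its DAG. The total error is at most $2d^{-2}\le1/d$.

**Part 2.** Use the DAGs $G_H$ of Appendix C, with unit noise variances and all edge weights equal to a small constant $\epsilon$. Bounded degree gives (A1).

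*Faithfulness.* Expand the covariance in powers of $\epsilon$. Uniformly over $|S|\le k$, adjacent vertices have partial correlation $\epsilon+O(\epsilon^2)$. For nonadjacent $u,v$,

$$\rho(u,v\mid S)=\epsilon^2(q_1-q_2)+O(\epsilon^3).$$

Here $q_1$ counts the common neighbors outside $S$ that do not form a v-structure with $u,v$, and $q_2$ counts those inside $S$ that do.

In $G_H$, the only nonadjacent pairs with more than one common neighbor are the tips of a diamond, and for these $q_2=0$. So the two counts never cancel, and (A2) holds with $\tau=\epsilon^2/2$ for small $\epsilon$.

*Balance.* Given $Y$, let $Y^+$ consist of all diamonds meeting $Y$, all controls in or adjacent to $Y$, and all leaves of those controls. Then $Y\subseteq Y^+$ and $|Y^+|=O(|Y|)$.

In any $\sigma\in\mathrm{Ord}_Y$, the diamonds outside $Y^+$ have no v-structure. Each control outside $Y^+$ follows its adjacent tips and precedes its leaves. Move the diamonds of $Y^+$ to the front, in a fixed valid order. Move the controls of $Y^+$, followed by their leaves, to the end. The result lies in $\mathrm{Ord}(\mathcal E_H)$, and each result has at most $d^{|Y^+|}$ preimages. So $G_H$ is balanced for a suitable constant $a$.

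*The unbiased posterior.* Consider a class with $s$ differing features and vertex set $Y=Y(G)$. By the same observation, a member is determined by valid orientations of the diamonds outside $Y^+$ and the directions of $O(s)$ other edges. The class thus has at most $2^{O(s)}|\mathcal E_H|$ members. Summing Lemma 4 over classes shows that the unbiased posterior gives $\mathcal E_H$ mass at least $1-d^{-2}$. On $\mathcal E_H$ it orients the diamonds independently and uniformly.

*The order-modular posterior.* Given $H$, simulate $N$ observations and run the supposed sampler. Polynomially many bits of precision suffice, since $R\succeq I/2$ and such rounding changes every log weight by $o(1)$.

By Proposition 4, with high probability the posterior over orders is within $d^{-2}$ of uniform on $\mathrm{Ord}(\mathcal E_H)$. By (10), the output then gives a cut within $\eta n$ of optimal with overall probability at least $1/4-o(1)$. Repeating the experiment and keeping the best cut gives NP = RP. ∎
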